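# Stationary policies lose only a quasi-polynomial factor in finite-horizon Markov decision processes with nonnegative rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal controller for a finite-horizon Markov decision process consults a clock. We ask how much of its performance can be kept by a stationary policy, which assigns one fixed action to each state, and whether such a policy can be found efficiently. For fully-observable processes with $n$ states, nonnegative rewards and horizon $H$ given in unary, we compute in deterministic polynomial time a deterministic stationary policy whose performance is within a factor $(nH)^{O(\log^4 H)}$ of that of the best history-dependent policy. The process may have cycles and arbitrarily small transition probabilities, and the horizon is not extended. For $H=n$ the factor is $2^{O(\log^5 n)}$, whereas the general bounds known to us were exponential, even for the mere existence of such a policy. An example shows that the gap between the two types of policies can be $(nH)^{\Omega(\log H)}$, so it is not polynomially bounded.

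## 1 Introduction

A delivery robot has to reach a loading dock before its battery runs out. It always knows where it is, but its moves are unreliable. The best control program takes safe routes while there is time to spare and risky ones when the robot is late. Suppose that we may only put up one signpost at each location, to be obeyed whenever the robot passes. How much of the chance of success must we give up? Can good signposts be computed efficiently?

The robot's environment is a fully-observable Markov decision process (MDP), and a set of signposts is a *stationary policy*. For an infinite discounted horizon, stationary policies are optimal and can be found by linear programming. For a finite horizon, dynamic programming finds an optimal *time-dependent* policy [12]. Neither method finds good stationary policies for a finite horizon.

Mundhenk, Goldsmith and Lusena [10] single out this case as a longstanding open problem. They treat its partially-observable version, where it is NP-hard to distinguish stationary value 0 from stationary value 1. Under partial observability, therefore, no polynomial-time algorithm guarantees any positive fraction of the optimum unless P = NP, even for nonnegative rewards.

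We show that full observability changes the answer. For MDPs with $n$ states, nonnegative rewards and unary horizon $H$, we prove the following.

- A stationary policy within a factor $(nH)^{O(\log^4H)}$ of the best *history-dependent* policy exists and can be computed in polynomial time (Theorem 6.2). In particular, the best stationary policy can be approximated within this factor.
- The same factor can be achieved for the probability of being in a given state at an *exact* time, by a policy that changes its decision rule only $O(\log^4H)$ times (Theorem 5.1).
- There are processes in which every stationary policy loses a factor $(nH)^{\Omega(\log H)}$ against the best time-dependent one (Theorem 7.1).

For polynomially long horizons, the worst-case cost of having no clock thus lies between $2^{\Omega(\log^2 n)}$ and $2^{O(\log^5 n)}$.

The complexity of finite-horizon processes was first classified by Papadimitriou and Tsitsiklis [11]. Lusena, Goldsmith and Mundhenk [9] show that approximating the best stationary policy of an MDP is P-hard. Tseng's approximation algorithms [14] rely on discounting or a related contraction property.

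The closest results that we know come from reinforcement learning. Li, Wang and Yang [8] show that, for long horizons, stationary policies are within a factor $n^{O(n)}$ of optimal. Their factor does not depend on $H$, so it remains better than ours for extremely long horizons. Zhang, Ji and Du [15] improve it exponentially for a particular objective, the visitation count of a state-action pair. We know of no earlier subexponential bound for general nonnegative rewards at the horizon $H=n$ used in [10].

Discounting alone cannot give our result. Take three routes with durations $1,2,3$ and success probabilities $\varepsilon^3,\varepsilon^2,1$. With deadline 2, the second route is better than the others by a factor of at least $1/\varepsilon$, yet it is optimal for no positive discount factor.

Our proof cuts the journey into legs. A time-dependent leg can be replaced *on average* by $O(\log^2H)$ alternatives, most of them stationary, of which some finish early and others late. An exchange argument then cancels early against late on different legs. It follows that a suitably optimal journey has only $O(\log^3H)$ time-dependent legs. We halve these legs, repeat, and finally merge all the stationary legs into a single policy.

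Several tools are borrowed. We use the linear program for discounted processes [12] and the spanning property of maximal dissociated sets [13]. We also use rounding by linear algebra [3], combined with repeated halving as in algorithms for necklace splitting [2]. Our exchange lemma adapts the polynomial method for the Sperner capacity of directed cycles [5, 4, 1]. Bounding the support of an optimal solution by a pigeonhole exchange is in the spirit of Eisenbrand and Shmonin [6].

Section 2 contains definitions and two lemmas. Section 3 constructs a family of candidate policies. Sections 4 and 5 eliminate time-dependent legs, Section 6 gives the approximation algorithm, and Section 7 gives the lower bound.

## 2 Definitions and Preliminaries

### 2.1 Markov Decision Processes

An MDP is a tuple $M=(\mathcal S,s_0,\mathcal A,p,r)$, where

- $\mathcal S$ and $\mathcal A$ are finite sets of *states* and *actions*, and $s_0\in\mathcal S$ is the *initial state*,
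- $p(s,a,s')$ is the probability that action $a$ leads from $s$ to $s'$,
- $r(s,a)\ge0$ is the *reward* for taking action $a$ in state $s$.

We allow $\sum_{s'}p(s,a,s')<1$, in which case the process halts with the remaining probability. All these numbers are rational and written in binary. The horizon $H$ is written in unary. Throughout, $n=|\mathcal S|\ge2$ and $H\ge2$. The logarithm $\log$ has base 2, and $L=\lceil\log 2H\rceil$.

### 2.2 Policies and Performances

A *stationary* policy is a function $\pi:\mathcal S\to\mathcal A$. A *time-dependent* policy may also use the current time, and a *history-dependent* policy may use the entire past. The performance $\mathrm{perf}(M,H,\pi)$ is the expected sum of the rewards at times $0,\dots,H-1$. Its maxima over the three types of policies are $\mathrm{val}_s(M,H)$, $\mathrm{val}_t(M,H)$ and $\mathrm{val}_h(M,H)$. Backward induction shows that $\mathrm{val}_t=\mathrm{val}_h$ [12].

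For a stationary policy $\pi$ started in $x$, let $P_\pi(x,z,\ell)$ be the probability of being in $z$ after exactly $\ell$ steps. Let $R_\pi(x,z,\ell)\ge P_\pi(x,z,\ell)$ be the probability of visiting $z$ within at most $\ell$ steps.

Let $V(x,z,\ell)$ be the maximum, over all policies started in $x$, of the probability of being in $z$ after exactly $\ell$ steps. Backward induction computes this value and a time-dependent policy attaining it. Conditioning on the state at time $\ell$ gives

$$V(x,z,\ell+\ell')\le n\cdot\max_y V(x,y,\ell)\,V(y,z,\ell'). \tag{1}$$

### 2.3 Rounding and Exchanging

**Lemma 2.1** *Let $y_1,\dots,y_k\in\mathbf R^D$ and $c_1,\dots,c_k\ge0$. There are $c_i'\in[\lfloor c_i\rfloor,\lceil c_i\rceil]$ with $\sum c_i'y_i=\sum c_iy_i$ such that at most $D$ of the $c_i'$ are not integers.*

**Proof** If more than $D$ coefficients are not integers, their vectors are linearly dependent. Move these coefficients along a dependence until one of them becomes an integer, and repeat. ■

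**Lemma 2.2** *Let $\exp(K/k)>2KkH+1$. For $j=1,\dots,K$, let a list of pairs $(e_{j,i},w_{j,i})\in\mathbf Z\times\mathbf R$, $1\le i\le k_j$, be given, where $2\le k_j\le k$ and*

$$e_{j,i}\ge-H,\qquad \sum_i e_{j,i}=0,\qquad\sum_i w_{j,i}>0 .$$

*Then one can choose at most one pair from each list so that the chosen first coordinates have sum 0 and the chosen second coordinates have positive sum.*

**Proof** Let $\bar w_j>0$ be the average second coordinate in list $j$. For $\xi\in X=\prod_j\{0,\dots,k_j-1\}$ put

$$E(\xi)=\sum_j\sum_{i\le\xi_j}e_{j,i},\qquad W(\xi)=\sum_j\sum_{i\le\xi_j}(w_{j,i}-\bar w_j).$$

Write $\xi\to\zeta$ if $\zeta_j\in\{\xi_j,(\xi_j+1)\bmod k_j\}$ for all $j$.

Suppose that $\xi\to\zeta$ and $\xi\ne\zeta$. From each list with $\zeta_j\ne\xi_j$, choose pair number $\xi_j+1$. The chosen first coordinates add up to $E(\zeta)-E(\xi)$, and the second coordinates add up to more than $W(\zeta)-W(\xi)$. This also holds when an index wraps around, because the inner sums vanish over a whole list. It therefore suffices to find such $\xi,\zeta$ with $E(\xi)=E(\zeta)$ and $W(\zeta)\ge W(\xi)$.

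Each partial sum of the $e_{j,i}$ lies in $[-kH,kH]$, so $E$ takes at most $2KkH+1$ values. Since $\prod_j k_j/(k_j-1)\ge\exp(K/k)$, there is a set $X'\subseteq X$ with $|X'|>\prod_j(k_j-1)$ on which $E$ is constant. For $\xi\in X'$ define the real polynomial

$$F_\xi(\zeta)=\prod_j\ \prod_{\substack{0\le i<k_j\\ i\notin\{\xi_j,\,(\xi_j+1)\bmod k_j\}}}(\zeta_j-i).$$

For $\zeta\in X$ we have $F_\xi(\zeta)\ne0$ iff $\xi\to\zeta$.

If the desired pair does not exist in $X'$, then the matrix $(F_\xi(\zeta))_{\xi,\zeta\in X'}$, ordered by $W$, is triangular with nonzero diagonal. The $F_\xi$ are then linearly independent. But they have degree at most $k_j-2$ in $\zeta_j$, so they lie in a space of dimension $\prod_j(k_j-1)<|X'|$. This is a contradiction. ■

## 3 Candidate policies

We construct a polynomial-size family $\Pi$ of stationary policies. Each arises from an optimal time-dependent policy by letting every state pretend that the clock shows some fixed time.

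Fix $x,z\in\mathcal S$ and $1\le\ell\le H$ with $V:=V(x,z,\ell)>0$, and fix a time-dependent policy attaining $V$.

**The graph.** The *nodes* are the *source* $(x,0)$, the *sink* $(z,\ell)$, and the *interior* nodes $(s,i)$ with $s\in\mathcal S$ and $0<i<\ell$. For $u=(s,i)$ we write $s(u)=s$ and $t(u)=i$, and say that $u$ lies *above* $s$. Nodes other than the sink are *active*.

For an active node $u$, let $a(u)$ be the action of the fixed policy. If $t(v)=t(u)+1$, there is an edge from $u$ to $v$ of weight $p(u,v)=p(s(u),a(u),s(v))$, provided this number is positive. The weight of a path is the product of its edge weights. Let $f(u)$ be the total weight of the paths from the source to $u$, and $g(u)$ that of the paths from $u$ to the sink.

As long as some interior node has $f(u)g(u)<V/(2nH)$, delete it and recompute $f$ and $g$. There are fewer than $nH$ deletions, so the remaining source-sink paths have total weight $Z\ge V/2$. From now on all notation refers to the remaining graph. Every node satisfies

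$$f(u)g(u)\ge \frac V{2nH}. \tag{2}$$

Conditioning on arrival at the sink gives transition probabilities and visiting probabilities

$$q(u,v)=\frac{p(u,v)g(v)}{g(u)},\qquad \mu(u)=\frac{f(u)g(u)}Z .$$

We have $\sum_vq(u,v)=1$ for active $u$, and $\mu(v)=\sum_u\mu(u)q(u,v)$ for every $v$ other than the source. For each time, the values of $\mu$ at that time add up to 1.

**Removing the clock.** Let $\gamma=1-1/(32H)$. Put $\eta(v)=1$ at the source and $\eta(v)=(1-\gamma)\mu(v)$ at interior nodes. Every active node $v$ then satisfies

$$\mu(v)=\eta(v)+\gamma\sum_u\mu(u)q(u,v). \tag{3}$$

Let $\mathcal S'$ be the set of states that have an active node above them. Consider the nonnegative vectors $\mu'$, indexed by active nodes, that satisfy

$$\sum_{v\text{ active above }s}\mu'(v)=\sum_{v\text{ active above }s}\Big(\eta(v)+\gamma\sum_u\mu'(u)q(u,v)\Big)\qquad(s\in\mathcal S'). \tag{4}$$

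They form a polytope, which is bounded because $\gamma<1$. By (3) it contains $\mu$.

Since $\eta>0$, every solution has a positive entry above each $s\in\mathcal S'$. A vertex has at most $|\mathcal S'|$ positive entries, and hence exactly one above each such $s$. It thus determines a *selector*: a map $\rho$ assigning to each $s\in\mathcal S'$ an active node above $s$. The vertex, denoted $\mu_\rho$, is the only solution supported on the image of $\rho$. Indeed, the restricted system has a matrix $I-\gamma Q^{\top}$ with $Q$ substochastic.

By the algorithmic form of Carathéodory's theorem, a point of an explicitly given rational polytope in $\mathbf R^k$ can be written in polynomial time as a convex combination of at most $k+1$ vertices [7]. We compute such a combination,

$$\mu=\sum_\rho c_\rho\,\mu_\rho\quad\text{on the active nodes}. \tag{5}$$

For each selector in (5), define the stationary policy $\pi_\rho(s)=a(\rho(s))$, with arbitrary actions outside $\mathcal S'$.

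The family $\Pi$ consists of these policies, over all triples $(x,z,\ell)$, together with the $|\mathcal A|$ constant policies. All numbers in the construction have polynomial length, so we have proved the following.

**Lemma 3.1** *The family $\Pi$ has polynomial size and can be computed in polynomial time.*

## 4 Replacing a time-dependent leg on average

A *leg* from $x$ to $z$ of duration $\ell\ge1$ is of one of two kinds.

- A *free leg* has $\ell\le H$ and probability $V(x,z,\ell)$.
- A *stationary leg* is labeled by a policy $\pi\in\Pi$ and has probability $P_\pi(x,z,\ell)$.

We consider only legs of positive probability. An *itinerary* is a sequence of legs, each starting where the preceding one ends. Its duration is the sum of their durations.

Let $C$ be a sufficiently large absolute integer constant, and put

$$N=CL^2,\qquad T=2^{14}NH^2,\qquad U=8nNT^3,$$

$$\alpha=\frac1{nH},\qquad\kappa=\frac{\alpha}{2nHU},\qquad\beta=\kappa^3 .$$

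Note that $\beta<\alpha$ and $1/\beta=(nH)^{O(1)}$. The *score* of an itinerary is the product of the probabilities of its legs, multiplied by $\alpha$ for each stationary leg and by $\beta$ for each free leg. Thus we charge a polynomial factor for each leg, and a larger one for using the clock.

**Theorem 4.1** *For every free leg from $x$ to $z$ of duration $\ell$, there is a list of $k$ itineraries from $x$ to $z$, with $2\le k\le2N$ and repetitions allowed, such that*

1. *their free legs have duration at most $\ell$,*
2. *their durations add up to exactly $k\ell$, and*
3. *the product of their scores is greater than $(\beta V(x,z,\ell))^k$.*

**Proof** We use the notation of Section 3 for the triple $(x,z,\ell)$. We first describe a measure on itineraries whose errors in time and in probability have mean zero. We then round it to a short list, and finally repair the rounding error.

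*Jumps and runs.* A *jump* $v\leadsto u$ is an ordered pair of active nodes above the same state, possibly equal. Its *excess* is $t(v)-t(u)$, and its *gain* is $\ln g(u)-\ln g(v)$. Reversing a jump negates both.

A *run* consists of a selector $\rho$ from (5) and a sequence $v_0,u_1,v_1,\dots,u_m,v_m$ with $m\ge1$. We define a measure $\nu$ on runs as follows.

- Choose $\rho$ with weight $c_\rho$ and, independently, an active node $v_0$ with weight $\eta(v_0)$.
- In step $i$, jump from $v_{i-1}$ to $u_i=\rho(s(v_{i-1}))$, and draw $v_i$ from $q(u_i,\cdot)$.
- Stop if $v_i$ is the sink. Otherwise stop with probability $1-\gamma$.

The total mass of $\nu$ is $1+(1-\gamma)(\ell-1)\le2$. We call $m$ the *length* of the run. A run is *complete* if it leads from the source to the sink.

**Claim 1** *For every real function $Y$ on the active nodes,*

$$\int\sum_{i=1}^m\big(Y(u_i)-Y(v_{i-1})\big)\,d\nu=0 .$$

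*The complete runs have mass between $31/32$ and $1$, and the other runs have mass at most $1/16$.*

For fixed $\rho$, the $\eta$-weighted expected numbers of jumps into the nodes solve (4) and are supported on the image of $\rho$. They therefore equal $\mu_\rho$. By (5), the number of jumps into $u$ has integral $\mu(u)$. Consequently the number of jumps out of $v$ has integral $\eta(v)+\gamma\sum_u\mu(u)q(u,v)$, which is $\mu(v)$ by (3). This proves the identity.

Runs starting at the source have mass 1. Runs starting at an interior node have mass $(1-\gamma)(\ell-1)\le1/32$. So do runs ending at an interior node, because the arrivals at an interior node $v$ have integral $\mu(v)$. □

*Segments.* For $0\le i<j\le m$, the *segment* $[i,j]$ of a run consists of steps $i+1,\dots,j$. Its excess and gain are the sums of those of its jumps. The segment is *good* if

$$P_{\pi_\rho}(s(v_i),s(v_j),j-i)\ \ge\ \frac1U\prod_{b=i+1}^j\frac{p(u_b,v_b)}{q(u_b,v_b)} . \tag{6}$$

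A run is *good* if $m\le T$ and all its segments are good. Otherwise it is *bad*.

**Claim 2** $\int_{\rm bad}m\,d\nu\le 1/(2N)$.

The length of a run is dominated by a geometric variable of mean $32H$. Hence $\int m^2d\nu\le2^{12}H^2$, and runs with $m>T$ contribute at most $2^{12}H^2/T=1/(4N)$.

Now fix $i<j\le T$, the selector, and the run up to $v_i$. A particular continuation to $v_j$ has conditional probability at most $\prod_b q(u_b,v_b)$. If it violates (6) and ends above $s'$, this is less than

$$\frac{\prod_b p(u_b,v_b)}{U\,P_{\pi_\rho}(s(v_i),s',j-i)} .$$

A continuation is determined by its sequence of states, and the numerator is the probability of that sequence under $\pi_\rho$. The violating continuations that end above $s'$ therefore have total conditional probability at most $1/U$.

Summing over $s'$, $i$ and $j$, the bad runs of length at most $T$ have mass at most $2nT^2/U$. They contribute at most $2nT^3/U=1/(4N)$. □

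*Pieces.* A *piece* is either a segment of a good run or a single jump on its own. Each piece defines an itinerary from $x$ to $z$.

- For a segment $[i,j]$, take a free leg of duration $t(v_i)$ to $s(v_i)$, then a stationary leg of duration $j-i$ under $\pi_\rho$ to $s(v_j)$, and then a free leg of duration $\ell-t(v_j)$ to $z$.
- For a jump $v\leadsto u$, take a free leg of duration $t(v)$ to $s(v)$, and then a free leg of duration $\ell-t(u)$ to $z$.

Legs of duration 0 are omitted. There are at most two free legs, each of duration at most $\ell$. The itinerary of an entire complete run has none.

**Claim 3** *The itinerary of a piece with excess $e$ and gain $w$ has duration $\ell+e$. If it has $F$ free legs, its score is at least $\kappa V\exp(w)\beta^F$.*

For a segment, $t(v_b)=t(u_b)+1$ gives $e=t(v_i)-t(v_j)+j-i$, which proves the statement on duration.

The two free legs have probabilities at least $f(v_i)$ and $g(v_j)$, where an omitted leg counts as 1. Since $p(u,v)/q(u,v)=g(u)/g(v)$, inequality (6) shows that the product of the three probabilities is at least

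$$\frac{f(v_i)g(v_j)}U\prod_{b=i+1}^j\frac{g(u_b)}{g(v_b)}=\frac{f(v_i)g(v_i)}U\prod_{b=i+1}^j\frac{g(u_b)}{g(v_{b-1})}\ge\frac{V\exp(w)}{2nHU}.$$

The last step uses (2). Multiplying by $\alpha\beta^F$ gives the bound.

For a jump, the duration is immediate. The product of the probabilities is at least $f(v)g(u)=f(v)g(v)\exp(w)$, and (2) applies again. □

It remains to find at most $2N$ pieces, mostly complete runs, with total excess 0 and nonnegative total gain. A single jump may have a large excess and an enormous gain. The next claim supplies coordinates in which every jump is small and every small error can be repaired.

**Claim 4** *There are an integer $D$ with $1\le D\le2L$ and a map $Y$ from the active nodes to $[-1,1]^D$ with the following property. Let $B$ be a positive integer, and let a finite multiset of jumps satisfy*

$$\Big\|\sum_{v\leadsto u}\big(Y(u)-Y(v)\big)\Big\|_\infty\le B.$$

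*Then adding at most $2DB$ further jumps makes the total excess 0 and the total gain nonnegative.*

Among the positive excesses of jumps, choose an inclusion-maximal set $\{\delta_1,\dots,\delta_d\}$ whose subset sums are all distinct. It may be empty. Its elements are distinct integers in $[1,H]$, so $2^d\le H^2+1$. Thus $D:=d+1\le2L$.

By maximality, the excess of every jump is a combination of the $\delta_j$ with coefficients in $\{-1,0,1\}$. For each $j$, fix a jump $J_j$ with excess $\delta_j$, and let $w_j$ be its gain.

Choose an active base node $b_s$ above each $s\in\mathcal S'$. For an active node $u$ above $s$, write the excess and the gain of $b_s\leadsto u$ as

$$\sum_j\epsilon_j(u)\delta_j\qquad\text{and}\qquad\sum_j\epsilon_j(u)w_j+\omega(u).$$

Here $\epsilon_j(u)\in\{-1,0,1\}$, and the second expression defines $\omega(u)$. Put $\omega^*=\max_u|\omega(u)|$ and

$$Y(u)=\big(\epsilon_1(u),\dots,\epsilon_d(u),\ \omega(u)/\omega^*\big),$$

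with last coordinate 0 if $\omega^*=0$.

Let $y$ be the vector sum in the claim. Its first $d$ coordinates are integers. The base node cancels within each jump, so the multiset has total excess $\sum_{j\le d}y_j\delta_j$ and total gain $\sum_{j\le d}y_jw_j+y_D\omega^*$.

For each $j\le d$, add $|y_j|$ copies of $J_j$, reversed if $y_j>0$. This takes at most $dB$ jumps. The excess is now 0 and the gain is $y_D\omega^*\ge-B\omega^*$.

Next take $u$ with $|\omega(u)|=\omega^*$. Combine the jump $b_{s(u)}\leadsto u$ with the jumps $J_j$, suitably oriented, that cancel its coefficients $\epsilon_j(u)$. These at most $D$ jumps have total excess 0 and total gain $\omega(u)$. Reversing all of them if necessary, their gain is $\omega^*$. Adding $B$ copies of this collection proves the claim. □

For a segment $\sigma$, let $Y(\sigma)$ be the sum of $Y(u)-Y(v)$ over its jumps $v\leadsto u$. This vector is additive when a segment is cut in two. Its maximum norm is at most twice the length of $\sigma$.

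**Claim 5** *There is a multiset of segments of good runs with $\|\sum_\sigma Y(\sigma)\|_\infty\le2D+5$ that consists of*

- *between $7N/8-D-2$ and $N$ entire complete runs, and*
- *at most $N/16+2(D+2)\lceil\log T\rceil$ further segments.*

There are finitely many good runs. Give each good run $\theta$ the coefficient $N\nu(\theta)$. By Claims 1 and 2,

$$\Big\|\sum_{\theta\text{ good}}N\nu(\theta)Y(\theta)\Big\|_\infty=N\Big\|\int_{\rm bad}Y(\theta)\,d\nu\Big\|_\infty\le1 .$$

By the same claims, the coefficients of the complete good runs have sum in $[7N/8,N]$. Those of the other good runs have sum at most $N/16$.

Apply Lemma 2.1 in dimension $D+2$, preserving the vector sum and these two totals. Put as many copies of each run into the multiset as the integer part of its new coefficient. At most $D+2$ runs remain *pending*, with residual coefficients in $(0,1)$.

Now repeat the following $\lceil\log T\rceil$ times. Cut every pending segment of length greater than 1 into two parts whose lengths differ by at most 1. Both parts inherit its coefficient. Apply Lemma 2.1 to the pending segments, preserving their weighted vector sum. Move those with coefficient 1 into the multiset, and discard those with coefficient 0.

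Each round adds at most $2(D+2)$ segments and leaves at most $D$ pending. At the end the pending segments have length 1. Discarding them changes the vector sum by at most $2D$ in each coordinate. □

*Completing the list.* Apply Claim 4, with $B=2D+5$, to the jumps contained in the segments of Claim 5. Regard each added jump as a piece of its own. We obtain pieces with total excess 0 and nonnegative total gain.

They consist of $k_0$ complete runs and $k_1$ further pieces, where

$$\frac{7N}8-D-2\le k_0\le N,\qquad k_1\le\frac N{16}+2(D+2)\lceil\log T\rceil+2D(2D+5).$$

We have $D\le2L$, $N=CL^2$ and $\log T\le14+\log C+4L$. For a sufficiently large absolute constant $C$, it follows that $k_0\ge 3k_1$ and $k_0\ge2$. Hence $k=k_0+k_1\le2N$, and the $k$ itineraries have at most $2k_1\le k/2$ free legs in total.

By Claim 3, their durations add up to $k\ell$, and the product of their scores is at least

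$$(\kappa V)^k\beta^{k/2}=(\kappa^{5/2}V)^k>(\beta V)^k .$$

■

## 5 Policies with few changes

A single free leg cannot simply be replaced by one of its alternatives, since that would change the arrival time. When there are many free legs, Lemma 2.2 cancels these changes exactly.

**Theorem 5.1** *There is an absolute constant $c$ with the following property. Given an MDP, states $x,z$ and $1\le h\le H$ with $V(x,z,h)>0$, one can compute in polynomial time an itinerary from $x$ to $z$ of duration $h$ that has only stationary legs and has score at least*

$$(nH)^{-cL^4}\,V(x,z,h).$$

*It has at most $cL^4$ legs. In particular, some policy that uses at most $cL^4$ stationary rules on consecutive, predetermined time intervals is in $z$ at time $h$ with at least the displayed probability.*

**Proof** For $0\le i\le L$, consider the itineraries from $x$ to $z$ of duration $h$ whose free legs have duration at most $2^i$. There are finitely many, and by (1) there is at least one. Let $\Psi_i$ be their maximum score. A single free leg gives

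$$\Psi_L\ge\beta V(x,z,h).$$

Let $k=2N$, and choose an integer $K=O(kL)=O(L^3)$ with $\exp(K/k)>2KkH+1$.

**Claim 6** *An itinerary attaining $\Psi_i$ has fewer than $K$ free legs.*

Otherwise take $K$ of its free legs, with durations $\ell_j$ and probabilities $V_j$, and apply Theorem 4.1 to each. To each alternative $I$ for leg $j$ associate the pair

$$\Big(\mathrm{duration}(I)-\ell_j,\ \ \ln\frac{\mathrm{score}(I)}{\beta V_j}\Big).$$

The resulting lists satisfy the hypotheses of Lemma 2.2. Substitute the alternatives chosen by that lemma for their legs. Each alternative has the same endpoints as the leg it replaces, and the total duration remains $h$. No free leg is longer than $2^i$, and the score has increased. This contradicts maximality. □

For $i\ge1$, take an itinerary attaining $\Psi_i$. Using (1), split every free leg longer than $2^{i-1}$ into two free legs of duration at most $2^{i-1}$. Each split multiplies the score by at least $\beta/n$. By Claim 6, $\Psi_{i-1}\ge(\beta/n)^K\Psi_i$, and so

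$$\Psi_0\ge\beta\,(\beta/n)^{KL}\,V(x,z,h)\ge(nH)^{-cL^4}V(x,z,h)$$

for a suitable $c$.

A free leg of duration 1 has the same probability as a stationary leg under some constant policy. Since $\alpha>\beta$, an itinerary attaining $\Psi_0$ has no free legs.

To compute such an itinerary, put $\Phi(x,0)=1$ and $\Phi(y,0)=0$ for $y\ne x$. For $1\le j\le h$, put

$$\Phi(y,j)=\max_{y'\in\mathcal S,\ 0\le j'<j,\ \pi\in\Pi}\ \alpha\,\Phi(y',j')\,P_\pi(y',y,j-j').$$

Then $\Phi(z,h)=\Psi_0$. By Lemma 3.1, the recurrence can be evaluated exactly and traced back in polynomial time.

Finally, following the policies of the legs in turn is a time-dependent policy. The product of the leg probabilities is therefore at most $V(x,z,h)$. If there are $m$ legs, the score bound gives $\alpha^m\ge(nH)^{-cL^4}$, that is, $m\le cL^4$. ■

The runs, the rounding and the exchanges occur only in the analysis. The algorithm just computes $\Pi$ and evaluates the recurrence.

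## 6 Approximability

Different legs may visit the same states and prescribe different actions there. We resolve these conflicts using the fact that early arrival does no harm.

**Lemma 6.1** *Given stationary policies $\pi_1,\pi_2$, states $x,y,z$ and times $h_1,h_2\le H$, one can compute in polynomial time a stationary policy $\pi$ with*

$$R_\pi(x,z,h_1+h_2)\ge\frac1n\,R_{\pi_1}(x,y,h_1)\,R_{\pi_2}(y,z,h_2).$$

**Proof** Let $\phi(s)=R_{\pi_2}(s,z,h_2)$. We may assume $\phi(y)>0$. The number 0 and the values of $\phi$ divide $[0,\phi(y)]$ into at most $n$ intervals. Let $[\phi_-,\phi_+]$ be one of length at least $\phi(y)/n$.

Put $\mathcal B=\{s:\phi(s)\ge\phi_+\}$. This set contains $y$ and $z$, and $\phi\le\phi_-$ outside it. Let $\pi$ agree with $\pi_2$ on $\mathcal B$ and with $\pi_1$ elsewhere.

Until $\mathcal B$ is reached, $\pi$ behaves like $\pi_1$. Starting from $x$, it therefore reaches $\mathcal B$ within $h_1$ steps with probability at least $R_{\pi_1}(x,y,h_1)$.

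Now start $\pi_2$ in any $s\in\mathcal B$. It reaches $z$ within $h_2$ steps with probability at least $\phi_+$. The probability that it first leaves $\mathcal B$ and still reaches $z$ in time is at most $\phi_-$, by the Markov property at the first exit. So with probability at least $\phi_+-\phi_-\ge\phi(y)/n$, it reaches $z$ in time without leaving $\mathcal B$.

This last event has the same probability under $\pi$. The Markov property at the first visit to $\mathcal B$ completes the proof. ■

**Theorem 6.2** *There is a deterministic polynomial-time algorithm which, given a fully-observable MDP $M$ with $n$ states and nonnegative rewards, and a horizon $H$ in unary, computes a stationary policy $\pi$ with*

$$\mathrm{perf}(M,H,\pi)\ \ge\ (nH)^{-O(\log^4H)}\cdot\mathrm{val}_h(M,H).$$

*The implied constant is absolute.*

**Proof** Let $r^*(z)=\max_ar(z,a)$. Choose $z\in\mathcal S$ and $0\le h<H$ maximizing $V(s_0,z,h)\,r^*(z)$. Summing over all states and times gives

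$$\mathrm{val}_h(M,H)\le nH\cdot V(s_0,z,h)\,r^*(z). \tag{7}$$

If the right side is 0, any policy will do. If it is positive and $h=0$, then $z=s_0$, and any policy taking an action of reward $r^*(z)$ there will do.

Otherwise compute the itinerary from $s_0$ to $z$ given by Theorem 5.1. Merge its legs with Lemma 6.1, starting from the last one. Each merge loses at most a factor $n$, while the score already includes a factor $\alpha\le1/n$ per leg. The resulting stationary policy $\pi$ therefore satisfies

$$R_\pi(s_0,z,h)\ge(nH)^{-cL^4}V(s_0,z,h).$$

Change $\pi(z)$ to an action of reward $r^*(z)$. This does not affect the time of the first visit to $z$. Since $h<H$ and all rewards are nonnegative,

$$\mathrm{perf}(M,H,\pi)\ge R_\pi(s_0,z,h)\,r^*(z).$$

Together with (7), this proves the theorem. ■

**Corollary 6.3** *For fully-observable MDPs with $n$ states, nonnegative rewards and horizon polynomial in $n$, the optimal stationary policy can be approximated within a factor $2^{O(\log^5n)}$ in polynomial time.*

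Neither hypothesis of Theorem 6.2 can be dropped. For partial observability this follows from [10, Theorem 3.3], unless P = NP. If negative rewards are allowed, take any process with $\mathrm{val}_s<\mathrm{val}_t$ and prepend a step whose cost lies strictly between the two values. The stationary optimum becomes negative while the time-dependent optimum stays positive.

## 7 A lower bound

The factor in Theorem 6.2 cannot be replaced by a polynomial. The symbols introduced in this section are local to it.

**Theorem 7.1** *For every $d\ge2$ there are an acyclic MDP $M$ with two actions and rewards in $\{0,1\}$, and a horizon $H$, of total description length $2^{O(d)}$, such that*

$$\mathrm{val}_t(M,H)\ge2^{d^2-1}\,\mathrm{val}_s(M,H)>0.$$

*For this family the ratio is thus $(nH)^{\Omega(\log H)}$.*

**Proof** The process passes through $d$ triangular grids. In each grid it is assigned one of $2^d$ routes at random, and any two of these routes cross.

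Let $W=2^d$. For $0\le k<d$ let $b_k=dW+2^k$, and let $b=\sum_kb_k$.

**Claim 7** *If nonnegative integers $m_k$ satisfy $\sum_km_kb_k=b$, then every $m_k$ equals 1.*

Any $d+1$ of the $b_k$, with repetition, add up to more than $b$, and any $d-1$ add up to less. Hence $\sum m_k=d$, and so $\sum m_k2^k=2^d-1$. Merging two equal powers of 2 reduces the number of terms, and repeated merging ends with the binary expansion of $2^d-1$. That expansion has $d$ terms, so no merging was possible. □

Put

$$\varepsilon=W^{-d},\qquad \lambda=\varepsilon^{dW},\qquad\delta_k=\lambda^{b_k},\qquad\Delta=2dW+1,\qquad H=\Delta(b+1).$$

Grid $k$ has an entry state and cells $(i,j)$ with $1\le i\le j\le W$. Whenever the process fails to survive a step, it halts.

- The entry state chooses $j$ uniformly at random and moves to $(1,j)$, surviving with probability $\delta_k^{\,j}\varepsilon^{W-j}$.
- In a cell with $i<j$, the actions *down* and *right* lead to $(i+1,j)$ and $(i,j+1)$ respectively. Both survive with probability $\delta_k$.
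- In a diagonal cell, both actions move right and survive with probability 1. The move passes through a chain of $\Delta b_k$ additional states.
- Moving right from $(i,W)$ leaves the grid, with a further survival factor $\delta_k^{\,W-i}\varepsilon^{i}$.

The grids are connected in series. The last one leads to a goal state, which pays reward 1 and halts. The description has length $2^{O(d)}$.

Consider a route that enters grid $k$ in column $j_k$, visits $m_k$ diagonal cells there, and leaves in row $i_k$. Apart from the delay chains, it takes at most $2dW<\Delta$ steps. It therefore collects the reward in time iff $\sum m_kb_k\le b$.

The route visits $W+i_k-j_k$ cells of grid $k$. Given the random choices of columns, its survival probability is

$$\prod_k\delta_k^{\,2W-m_k}\varepsilon^{W+i_k-j_k}=\sigma\cdot\lambda^{\,b-\sum m_kb_k}\cdot\varepsilon^{\sum(i_k-j_k)},\qquad\text{where }\sigma=\prod_k\delta_k^{\,2W-1}\varepsilon^W .$$

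Let *hook* $j$ be the path that goes down column $j$ to the diagonal and then right along row $j$. A history-dependent policy can follow the hook of its entry column in every grid. Hence $\mathrm{val}_t=\mathrm{val}_h\ge\sigma$.

Every other route that arrives in time survives with probability at most $\sigma\varepsilon$. There are two cases.

- If $\sum m_kb_k<b$, the bound follows from $\lambda=\varepsilon^{dW}$ and $\sum(i_k-j_k)\ge1-dW$.
- If $\sum m_kb_k=b$, then all $m_k=1$ by Claim 7. Touching the diagonal forces $i_k\ge j_k$, with equality only on a hook. So $\sum(i_k-j_k)\ge1$.

For $j<j'$, hooks $j$ and $j'$ require different actions in cell $(j,j')$. A stationary policy therefore follows at most one hook per grid, and

$$\mathrm{val}_s\le\sigma W^{-d}+\sigma\varepsilon=2^{1-d^2}\sigma .$$

Following one hook per grid shows that $\mathrm{val}_s>0$. ■

Since no state is visited twice, a randomized stationary policy for this process acts as a mixture of deterministic ones. The lower bound therefore holds for randomized stationary policies too. It concerns the comparison with time-dependent policies, and is not a statement of computational hardness.

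## 8 Conclusion

For fully-observable processes with nonnegative rewards and a polynomially long horizon, the worst-case factor lost by stationary policies is quasi-polynomial. A stationary policy within a quasi-polynomial factor of the unrestricted optimum can be found in polynomial time. The guarantee is independent of the number of actions and of the sizes of the probabilities and rewards.

Two questions remain. The exponent of $nH$ lies between $\Omega(\log H)$ and $O(\log^4H)$, and we have not determined its order. We also do not know whether a factor quasi-polynomial in $n$ alone holds for all horizons, which would strengthen both Theorem 6.2 and the horizon-free bound of [8].
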